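# Sobolev regularity of optimal maps for the generalized Wasserstein-2 distance between mixed random variables on convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Wasserstein-2 distance of Xia and Shen compares random variables that have continuous and categorical components. We study the couplings that attain it. For each of the two laws, we assume that all categories have densities bounded above and below on a common bounded convex domain. If the cost of changing category is a metric, then every optimal coupling moves the continuous components by one bi-Hölder homeomorphism per category. If the densities are also continuous up to the boundary, these maps and their inverses belong to $W^{1,p}$ for every finite $p$, with bounds independent of the metric and of its weight. This holds even though their Jacobians can be discontinuous. The triangle inequality cannot be dropped: on any three categories that violate it, there are positive affine densities for which an optimal map jumps. For continuous densities and a metric cost, we also obtain a stability estimate for optimal matchings of samples.

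## 1. Introduction

Many uncertainty quantification tasks involve mixed random variables, such as expression levels recorded together with gene states. To train stochastic neural networks on such data, Xia and Shen [1] introduced a generalized $W_2$ distance. It charges a quadratic cost for moving the continuous components and a unit cost for each categorical component that changes. Their analysis concerns the value of this distance. Its gradient is determined by an optimal coupling, so it is natural to ask what these couplings look like, and whether the unit cost makes them more regular than the Euclidean cost on integer codes used in [2].

Without categories, the regularity theory is well developed. The optimal coupling is given by the gradient of a convex function [3]. This gradient is Hölder continuous when the domains are convex and the densities are bounded above and below [4, 5]. For positive continuous densities, it belongs locally to every $W^{1,p}$ with $p<\infty$ [6]. Global estimates were proved for uniform densities on planar convex domains [7] and for convex $C^{1,1}$ domains [8]. Collins and Tong [9] treated arbitrary convex domains with Dini continuous densities, using a monotonicity formula. Chen, Li and Wang obtained the same range of $p$ for continuous densities; see the account in [10].

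Transport with finitely many species or layers has also been studied. Bacon [12] formulated the Kantorovich problem, and Craig, García Trillos and Nikolić [13] compared static and dynamic distances. Ahmadpoor and Moameni [14] proved uniqueness for transport from one layer to several. We know of no regularity theory for the case in which both laws are mixed.

The difficulty is that the categories exchange mass on unknown sets. Their potentials solve a Monge–Ampère analogue of the multiple membrane problem, which Savin and Yu [15] studied for the Laplacian. The Jacobian of each map can jump at the boundary of an exchange set, so the Sobolev estimates above do not apply. Two-sided bounds on the Jacobian alone do not give $W^{1,p}$ estimates for large $p$ [11].

### 1.1. Our contributions

We work with densities bounded above and below on bounded convex domains, as specified in Assumption 2.1.

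1. For a metric cost on the categories, we show that the continuous part of every optimal coupling is given by bi-Hölder homeomorphisms. Any three categories that violate the triangle inequality support a discontinuous example.
2. For a metric cost and continuous densities, we prove global $W^{1,p}$ estimates for all finite $p$, in every dimension and for any finite number of categories. This is the main result. We also show that the maps need not be $C^1$, even in the interior and with affine densities.
3. Under the same hypotheses, we bound the distance from an optimal matching of samples to these maps.

### 1.2. Paper organization

Section 2 states the results, Section 3 gives two exactly solvable examples, and Section 4 lists remaining questions. The other proofs are in the appendices. The feature variable of [1] is fixed throughout, so we use $x,y$ for the continuous components.

| Symbol | Description |
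|---|---|
| $n$ | Number of continuous components |
| $\mathcal A$, $K$ | Set of labels (values of the categorical vector) and its size |
| $f_a$, $g_a$ | Source and target densities with label $a$ |
| $c$, $\lambda$, $\kappa$ | Label cost, weight of the quadratic cost, and $\kappa=c/(2\lambda)$ |
| $\pi_{ab}$ | Part of a coupling that goes from label $a$ to label $b$ |
| $u_a$, $v_a$ | Convex potentials |
| $T_a$, $H_a$ | The map $\nabla u_a$ and the Hessian $D^2u_a$ |

## 2. Regularity of optimal couplings for the generalized $W_2$ distance

Let $c:\mathcal A\times\mathcal A\to[0,\infty)$ be symmetric and vanish exactly on the diagonal, and let $\lambda>0$.

**Definition 2.1.** For compactly supported probability measures $\mu,\nu$ on $\mathbb R^n\times\mathcal A$, set
$$
W_c^2(\mu,\nu)=\min_\pi\int\big(\lambda|x-y|^2+c(a,b)\big)\,d\pi(x,a,y,b),
$$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$.

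The distance $\hat W_2$ of [1] between two mixed random variables is the case where $c$ is the Hamming metric. The ordinary $W_2$ distance on integer codes has $\lambda=1$ and $c(a,b)=|a-b|^2$. This cost violates the triangle inequality on $\{0,1,2\}$.

**Assumption 2.1.** The sets $\Omega,\Omega^*\subset\mathbb R^n$ are bounded, open and convex. The laws $\mu$ and $\nu$ live on $\Omega\times\mathcal A$ and $\Omega^*\times\mathcal A$, respectively, and for every label $a$,
$$
\mu(dx,\{a\})=f_a(x)\,dx,\qquad \nu(dy,\{a\})=g_a(y)\,dy,\qquad \Lambda^{-1}\le f_a,g_a\le\Lambda .
$$

The two laws may give different probabilities to the same label.

### 2.1. Continuity of the optimal maps

**Theorem 2.1.**

(a) *Suppose that Assumption 2.1 holds and $c$ is a metric. There are convex functions $u_a$ with $|u_a-u_b|\le\kappa(a,b)$ whose gradients $T_a:\overline\Omega\to\overline{\Omega^*}$ are bi-Hölder homeomorphisms, such that every optimal coupling is supported where*
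$$
y=T_a(x)=T_b(x),\qquad u_b(x)-u_a(x)=\kappa(a,b). \tag{2.1}
$$
*The maps $T_a$ are unique.*

(b) *Suppose that $c(0,2)>c(0,1)+c(1,2)$ for three labels $0,1,2$. There are laws on these three labels that satisfy Assumption 2.1, with $n=1$ and affine densities, such that every optimal coupling satisfies $y=T_a(x)$ almost surely and $T_1$ has a jump.*

Part (a) is proved in Appendix A and part (b) in Example 3.1. By (2.1), the new label may be random, but the new continuous value is determined by $(x,a)$. Two labels exchange mass only where their maps agree.

### 2.2. Global Sobolev regularity

**Theorem 2.2.** *Suppose that Assumption 2.1 holds, $c$ is a metric, and $f_a\in C(\overline\Omega)$, $g_a\in C(\overline{\Omega^*})$ for all $a$. Then, for every $1\le p<\infty$ and every label $a$,*
$$
\|T_a\|_{W^{1,p}(\Omega)}+\|T_a^{-1}\|_{W^{1,p}(\Omega^*)}\le C_p .
$$
*The constant depends only on $p,n,K,\Lambda$, the domains, and a modulus of continuity of the densities. It does not depend on $c$ or $\lambda$. In particular, $T_a$ and $T_a^{-1}$ are Hölder continuous up to the boundary with every exponent below one.*

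The range of $p$ is optimal, since $p=\infty$ fails on general convex domains even for one label [9, Section 1]. For $K=1$, the theorem reduces to the known result recalled in the introduction.

The proof has two steps. In Appendix B we show that labels which exchange mass have comparable sections, and that the Collins–Tong monotonicity formula holds after summation over such labels. In Appendix C we pass from this formula to integrability of the Hessian, without using continuity of the Jacobian. The counting of scales in that step is inspired by the quantitative stratification of Cheeger and Naber [18].

### 2.3. Stability of sample matchings

**Corollary 2.1.** *Under the hypotheses of Theorem 2.2, for each $\epsilon\in(0,1)$ there is a constant $C$, which may also depend on $c$ and $\lambda$, with the following property. Let $\mu',\nu'$ be probability measures on $\overline\Omega\times\mathcal A$ and $\overline{\Omega^*}\times\mathcal A$, and let $\pi'$ be any optimal coupling of them. Then*
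$$
\int\big(|y-T_a(x)|^2+|y-T_b(x)|^2\big)\,d\pi'\le C\big(W_c(\mu,\mu')+W_c(\nu,\nu')\big)^{2-\epsilon}.
$$

The proof is in Appendix D. For empirical measures, the derivative of the cost of a matched pair with respect to $x$ is $2\lambda(x-y)$. The corollary bounds its mean square distance from the continuous field $2\lambda(x-T_a(x))$, however ties between matchings are broken.

## 3. Examples

We first prove Theorem 2.1(b).

**Example 3.1.** Let $c(0,2)>c(0,1)+c(1,2)$ and $\Omega=\Omega^*=(-\ell,\ell)$. Up to a common normalizing factor, take
$$
f_1=f_2=g_0=g_1=4,\qquad f_0(t)=g_2(t)=6+5t/\ell .
$$
Let $U$ be the increasing map that sends $f_2+f_1\mathbf 1_{t>0}$ to $g_2$. The cumulative mass of the first density is linear on each half interval, with values $0,4\ell,12\ell$ at $-\ell,0,\ell$. That of $g_2$ is convex, with values $0,\frac72\ell,12\ell$. Hence $U(t)\ge t$ and $U(0)>0$.

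Consider the following coupling.

- Source label 2 and the positive half of source label 1 go to target label 2 along $y=U(x)$.
- Source label 0 goes to target label 0 and the positive half of target label 1 along $x=U(y)$.
- The negative half of label 1 stays in place.

Put $P(t)=\int_0^tU$ and $P^*(s)=\max_{|t|\le\ell}(st-P(t))$, and define
$$
u_2=v_0=P,\qquad u_0=v_2=P^*,\qquad u_1(t)=v_1(t)=\max\{P(t),t^2/2\}.
$$
The last function equals $t^2/2$ for $t\le0$ and $P(t)$ for $t\ge0$. For the five pairs $ab=00,01,11,12,22$, we have $u_a(x)+v_b(y)\ge xy$, with equality on the coupling. For all pairs, $u_a(x)+v_b(y)-xy\ge-3\ell^2$.

Let $s_0=0$, $s_1=\kappa(0,1)$ and $s_2=\kappa(0,1)+\kappa(1,2)$. Then $\kappa(a,b)+s_a-s_b$ vanishes on the five pairs above and is positive on the other four. For small $\ell$, it follows that
$$
(u_a(x)+s_a)+(v_b(y)-s_b)+\kappa(a,b)-xy\ge0,
$$
with equality on the coupling. The left side differs from the cost divided by $2\lambda$ only by a function of $(x,a)$ and a function of $(y,b)$. Thus the coupling is optimal, and every optimal coupling is concentrated where equality holds. This forces $y=u_a'(x)$ almost surely. The map $u_1'$ jumps from $0$ to $U(0)$ at the origin.

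In particular, for small $\ell$ these two laws have a discontinuous optimal map for the ordinary $W_2$ distance, and continuous optimal maps for $\hat W_2$.

The next example shows that smooth densities do not give $C^1$ maps.

**Example 3.2.** Let $\mathcal A=\{0,1\}$, $c(0,1)=\lambda=1$ and $\Omega=\Omega^*=(-1,1)$. Take
$$
f_0(t)=g_1(t)=\frac{3+2t}{10},\qquad f_1=g_0=\frac15 .
$$
Set $T_0(x)=(3x+x^2)/2$ for $x\le0$, $T_0(x)=x$ for $x\ge0$, and $T_1=T_0^{-1}$. On $(-1,0)$, the map $T_a$ sends $f_a$ to $g_a$. On $(0,1)$, keep $x$ fixed and transfer the density $(1+2x)/10$ from label 0 to label 1.

Let $u_0=\int_0^xT_0$ and $u_1=\frac12+\int_0^xT_1$, and let $v_0,v_1$ be their conjugates. We have $T_1\ge T_0$ and $\int_{-1}^0(T_1-T_0)=\frac16$. Hence $\frac13\le u_1-u_0\le\frac12=\kappa(0,1)$, with equality on the right for $x\ge0$. Therefore
$$
u_a(x)+v_b(y)+\kappa(a,b)\ge u_b(x)+v_b(y)\ge xy,
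$$
with equality on the coupling, which is thus optimal. The derivative of $T_0$ jumps from $3/2$ to $1$ at the origin.

## 4. Summary and conclusion

For positive continuous densities on common convex supports, a metric cost on the categories preserves the global $W^{1,p}$ regularity of quadratic optimal transport for all finite $p$. Continuous differentiability can be lost, and without the triangle inequality so can continuity.

We do not know whether the maps are locally Lipschitz when $n\ge2$ and the densities are Hölder continuous. Our results also require both laws to have exactly categorical labels. They do not cover the unrounded network outputs used during training in [1], or categories with different supports.

## Appendix A. Proof of Theorem 2.1(a)

In the appendices, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $n,K,\Lambda,\Omega,\Omega^*$, unless stated otherwise.

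Kantorovich duality [21, Theorem 5.10] gives continuous functions on the closed domains such that
$$
u_a(x)=\max_{y,b}\{x\cdot y-v_b(y)-\kappa(a,b)\},\qquad v_b(y)=\max_{x,a}\{x\cdot y-u_a(x)-\kappa(a,b)\}.
$$
Every optimal $\pi$ is supported where $u_a(x)+v_b(y)+\kappa(a,b)=x\cdot y$. The triangle inequality gives
$$
|u_a-u_b|\le\kappa(a,b),\qquad |v_a-v_b|\le\kappa(a,b). \tag{A.1}
$$
The maxima over labels are therefore attained at equal labels:
$$
u_a(x)=\max_{y\in\overline{\Omega^*}}\{x\cdot y-v_a(y)\},\qquad v_a(y)=\max_{x\in\overline\Omega}\{x\cdot y-u_a(x)\}. \tag{A.2}
$$
We use these formulas to extend $u_a$ and $v_a$ to $\mathbb R^n$.

Let $(x,y)\in\operatorname{supp}\pi_{ab}$. Both $u_a(x)+v_a(y)$ and $u_b(x)+v_b(y)$ are at least $x\cdot y$ by (A.2). By (A.1), both are at most $u_a(x)+v_b(y)+\kappa(a,b)=x\cdot y$. Hence
$$
y\in\partial u_a(x)\cap\partial u_b(x),\qquad u_b(x)-u_a(x)=\kappa(a,b)=v_a(y)-v_b(y). \tag{A.3}
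$$
The measure $\sum_b(\pi_{ab}+\pi_{ba})$ is thus supported in $\partial u_a$. Its marginal densities lie between $\Lambda^{-1}$ and $(K+1)\Lambda$, so $u_a$ is a Brenier potential between two such densities.

We apply Caffarelli's theorem ([4], [5, Theorem 1.1]; see also [9, Section 2]). For densities bounded above and below on bounded convex domains, it says that the extensions (A.2) belong to $C^{1,\beta}_{\rm loc}(\mathbb R^n)$, and that their gradients are mutually inverse homeomorphisms between the closed domains. The exponent and the bounds depend only on $n$, the domains and the density bounds.

Now (A.3) gives (2.1). Since $f_a>0$, any optimal coupling determines the continuous map $T_a$. ∎

We record some consequences. We have $|T_a(B)|\asymp|B|$ for Borel sets $B\subset\overline\Omega$. A strictly convex Alexandrov solution whose Monge–Ampère density is bounded above and below lies in $W^{2,1}_{\rm loc}$ [16]. Since $u_a$ is convex on $\mathbb R^n$, its Hessian has finite mass on $\Omega$. Thus $T_a\in W^{1,1}(\Omega)\cap C(\overline\Omega)$, and likewise for its inverse. Almost everywhere,
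$$
\det H_a\asymp1,\qquad D(T_a^{-1})\circ T_a=H_a^{-1}.
$$
Weak derivatives agree almost everywhere on a set where two Sobolev maps agree. Therefore
$$
H_a=H_b\qquad\pi_{ab}\text{-almost everywhere}. \tag{A.4}
$$

## Appendix B. A monotonicity formula for interacting labels

### B.1. Sections for one label

Fix a label and omit its index. Define
$$
d(x,x')=u(x')-u(x)-T(x)\cdot(x'-x),\qquad S_h(x)=\{x'\in\overline\Omega:d(x,x')<h\}.
$$
Define $d^*$ and $S_h^*$ in the same way from $v$. Then
$$
d^*(Tx,Tx')=d(x',x),\qquad d(x,x')+d(x',x)=(x-x')\cdot(Tx-Tx').
$$
Convexity gives $S_{rh}(x)-x\subset r(S_h(x)-x)$ for $r\ge1$. Volumes and widths of sections therefore change by a bounded factor when $h$ doubles.

We use one elementary fact repeatedly. For convex bodies $B\subset B'$ and any direction $\theta$,
$$
\frac{\operatorname{width}_\theta B'}{\operatorname{width}_\theta B}\le n\frac{|B'|}{|B|}. \tag{B.1}
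$$
Indeed, the volume of a convex body lies between $1/n$ and $1$ times the product of its width and its largest perpendicular slice.

The next lemma is a form of the section theory of [4, 5]. We include a proof of the version we need.

**Lemma B.1.** *Let $x_0,x_1,x\in\overline\Omega$, $h>0$ and $S=S_h(x_0)$. The following statements hold, as do their analogues for $v$.*

1. $d(x_1,x)\lesssim d(x_0,x_1)+d(x_0,x)$. *In particular, $d(x_1,x_0)\asymp d(x_0,x_1)$.*
2. $\overline\Omega\cap(x_0+r(S-S))\subset S_{C(r)h}(x_0)$ *for every $r\ge1$.*
3. $|S|\lesssim h^{n/2}$. *If $S\subset\Omega$, then $|S|\asymp h^{n/2}$.*
4. $\operatorname{diam}S\lesssim h^\gamma$, *where $\gamma=\beta/(1+\beta)$.*

*Proof.* Put $y_0=Tx_0$, $d_0=d(x_0,\cdot)$ and $Z=\{z\in\mathbb R^n:d_0(z)<h\}$. We claim that, for a constant $\tau\in(0,1)$,
$$
x_1+\tau(x_1-x)\in Z\qquad\text{whenever }x_1\in S_{h/2}(x_0),\ x\in S. \tag{B.2}
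$$
For $z\in Z$, let $P_z=\{q:q\cdot(z'-z)\le1\text{ for all }z'\in Z\}$. Put $\bar x=(x+x_1)/2$.

Let $z=(\bar x+z')/2$ with $z'\in S$. For every $z''\in Z$, convexity gives
$$
h>d_0\big((z''+z')/2\big)\ge\tfrac12(Tz-y_0)\cdot(z''-\bar x).
$$
Thus $T((\bar x+S)/2)\subset y_0+2hP_{\bar x}$.

Next let $q$ be interior to $\frac h2P_{x_1}$. On $\overline Z$ we have $q\cdot(z-x_1)\le h/2-\epsilon|z-x_1|$ for some $\epsilon>0$. The function $d_0(z)-q\cdot(z-x_1)$ is then coercive on $\overline Z$, at least $h/2$ on $\partial Z$, and less than $h/2$ at $x_1$. It has a minimum at some $z\in Z$, where $\nabla u(z)=y_0+q$.

These points $y_0+q$ form an open subset of $\overline{\Omega^*}$, so they lie in $\Omega^*$. By (A.2), $z=\nabla v(y_0+q)\in S$. The two inclusions give
$$
h^n|P_{x_1}|\lesssim|S|\lesssim h^n|P_{\bar x}|. \tag{B.3}
$$

Since $(Z+x)/2\subset Z$, we have $P_{\bar x}\subset2P_{x_1}$. Also, $|q\cdot(x_1-x)|\le2$ on $P_{\bar x}$. If $x_1+\tau(x_1-x)\notin Z$, separation gives $q\in P_{x_1}$ with $q\cdot(x_1-x)\ge1/\tau$. As $0\in P_{x_1}$, this contradicts (B.1) and (B.3) for small $\tau$. This proves (B.2).

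For part 1, take any $h>2\max\{d_0(x_1),d_0(x)\}$. By (B.2) and convexity, $\tau(Tx_1-y_0)\cdot(x_1-x)\le h$. Hence
$$
d(x_1,x)=d_0(x)-d_0(x_1)+(Tx_1-y_0)\cdot(x_1-x)\le h+h/\tau .
$$

For part 2, average the point in (B.2) with $x_1+\tau(x'-x_1)\in Z$, where $x'\in S$. This gives
$$
x_1+\tfrac\tau2(S-S)\subset Z\qquad\text{for }x_1\in S_{h/2}(x_0). \tag{B.4}
$$
Walk from $x_0$ to the given point in $\lceil2r/\tau\rceil$ equal steps. By (B.4) and induction, the $i$th point lies in $S_{2^ih}(x_0)$.

For part 3, (B.3) with $x=x_1=x_0$ gives $|S|\asymp h^n|P_{x_0}|$. By (B.4), $P_{x_0}\subset\frac2\tau(S-S)^\circ$, where $\circ$ denotes the polar body. If $S\subset\Omega$, then $Z=S$ and $P_{x_0}\supset(S-S)^\circ$. John's lemma gives $|(S-S)^\circ|\asymp|S|^{-1}$, and both assertions follow.

For part 4, let $x\in S$, $|\theta|=1$ and $0<s\le1$. Then
$$
s\,x\cdot\theta-h\le v(y_0+s\theta)-v(y_0)\le s\,x_0\cdot\theta+Cs^{1+\beta}.
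$$
Take $s=h^{1/(1+\beta)}$ if $h\le1$. The case $h>1$ is trivial. ∎

### B.2. Labels that exchange mass

Fix an optimal coupling $\pi$. For $z=(x,y)$ and $z'=(x',y')$ in $\overline\Omega\times\overline{\Omega^*}$, put
$$
D_b(z,z')=d_b(x,x')+d_b^*(y,y').
$$
This function also satisfies Lemma B.1(1).

**Lemma B.2.** *If $z\in\operatorname{supp}\pi_{ab}$, then $D_a(z,\cdot)\asymp D_b(z,\cdot)$.*

*Proof.* Write $z=(x,y)$. By (A.1) and (A.3), $u_b-u_a$ is maximal at $x$ and $v_a-v_b$ is maximal at $y$. Since $T_ax=T_bx=y$, for every $h$ we have
$$
S_h^a(x)\subset S_h^b(x),\qquad S_h^{*b}(y)\subset S_h^{*a}(y).
$$
Lemma B.1(1), doubling and the Jacobian bounds give $|S_h^a(x)|\asymp|S_h^{*a}(y)|$, and likewise for $b$. The two inclusions go in opposite directions, so all four volumes are comparable.

By (B.1), $S_h^b-S_h^b\subset C(S_h^a-S_h^a)$. Lemma B.1(2) now gives $S_h^b(x)\subset S_{Ch}^a(x)$ for all $h$. Thus $d_a(x,\cdot)\asymp d_b(x,\cdot)$. The argument for $d^*$ is the same. ∎

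Fix a label $a$ and a point $x_0\in\overline\Omega$. Write
$$
y_0=T_ax_0,\quad z_0=(x_0,y_0),\quad X=x-x_0,\quad Y=y-y_0,\quad \rho(x,y)=X\cdot Y .
$$
Join $b$ and $b'$ by an edge if $\operatorname{supp}(\pi_{bb'}+\pi_{b'b})$ contains a point with $\rho\le2h$. Let $\mathcal C(h)$ be the connected component of $a$. It increases with $h$, so it takes at most $K$ values.

**Lemma B.3.** *If $b\in\mathcal C(h)$, $y=T_bx$ and $\rho(x,y)\le2h$, then $x\in S^a_{Ch}(x_0)$ and $y\in S^{*a}_{Ch}(y_0)$.*

*Proof.* Let $G_b=u_b(x_0)+v_b(y_0)-x_0\cdot y_0$. On the graph of $T_b$ we have $u_b(x)+v_b(y)=x\cdot y$, and therefore
$$
D_b(z,z_0)=G_b+\rho(z). \tag{B.5}
$$
We claim that each $b\in\mathcal C(h)$ satisfies
$$
G_b\lesssim h,\qquad h+D_b(z_0,\cdot)\asymp h+D_a(z_0,\cdot).
$$
This holds for $b=a$. Suppose that it holds for $b$, and that the point $z$ joins $b$ to $b'$. By (B.5), $D_b(z,z_0)\lesssim h$ and $\rho(z)\ge-Ch$. Lemma B.2 gives $D_{b'}(z,z_0)\lesssim h$, so (B.5) gives $G_{b'}\lesssim h$. Moreover,
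$$
h+D_{b'}(z_0,\cdot)\asymp h+D_{b'}(z,\cdot)\asymp h+D_b(z,\cdot)\asymp h+D_b(z_0,\cdot).
$$
At most $K-1$ steps prove the claim. Together with (B.5), it gives $D_a(z_0,(x,y))\lesssim h$ for the point in the statement. ∎

### B.3. The formula

From now on the densities are continuous. With $C$ as in Lemma B.3, let $\omega(h)$ be the supremum of the oscillations of the $f_b$ on sections $S^a_{Ch}$ and of the $g_b$ on sections $S^{*a}_{Ch}$, over all labels and centers. It is nondecreasing. By Lemma B.1(4), $\omega(h)\to0$ as $h\to0$, at a rate independent of $c$ and $\lambda$.

Fix a nonincreasing $C^1$ function $\phi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Below, $\phi$ and $\phi'$ are evaluated at $\rho/h$. On the graph of $T_b$, define
$$
R_b=|H_b^{1/2}X-H_b^{-1/2}Y|^2=X\cdot H_bX+Y\cdot H_b^{-1}Y-2\rho .
$$
Let $\mathbf n$ be the outer normal of $\Omega$. Convexity gives $X\cdot\mathbf n\ge0$. Using the graph of $T_a$, set
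$$
\Theta(h)=\frac{|S_h^a(x_0)|}{h^{n/2}},\qquad
E(x_0,h)=\frac1{|S_h^a(x_0)|}\left(\frac1h\int_\Omega|\phi'|R_a\,dx+\int_{\partial\Omega}\phi\,X\cdot\mathbf n\right).
$$
The quantity $E\ge0$ measures the failure of $u_a$ to be homogeneous of degree two about $x_0$, after its tangent plane is subtracted. For one label, the next estimate is a version of the formula in [9, Section 3].

**Lemma B.4.** *For $0<h<h'\le1$,*
$$
\frac1C\int_h^{h'}E(x_0,t)\frac{dt}t\le C+\log\frac{\Theta(h)}{\Theta(h')}+C\int_h^{h'}\omega(t)\frac{dt}t .
$$

*Proof.* Let $b\in\mathcal C(h)$, and put $y=T_bx$. The divergence theorem for $\phi X\in W^{1,1}(\Omega)\cap C(\overline\Omega)$ gives
$$
\frac1h\int_\Omega|\phi'|(\rho+X\cdot H_bX)\,dx+B_b=n\int_\Omega\phi\,dx,\qquad B_b=\int_{\partial\Omega}\phi\,X\cdot\mathbf n\ge0 .
$$
The first integrand is nonnegative, because $\rho\ge h$ where $\phi'\ne0$. By Lemma B.3, $|f_b-f_b(x_0)|\le\omega(h)$ where $\rho\le2h$. Hence
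$$
\frac1h\int_\Omega|\phi'|(\rho+X\cdot H_bX)f_b\,dx+f_b(x_0)B_b\le(n+C\omega(h))\int_\Omega\phi f_b\,dx .
$$
The same argument on $\Omega^*$, with the boundary term discarded, gives
$$
\frac1h\int_{\Omega^*}|\phi'|(\rho+Y\cdot H_b^{-1}Y)g_b\,dy\le(n+C\omega(h))\int_{\Omega^*}\phi g_b\,dy .
$$

Sum both inequalities over $b\in\mathcal C(h)$. No mass with $\rho\le2h$ enters or leaves this set of labels. Both sums are therefore integrals against the measures $\pi_{bb'}$ with $b,b'\in\mathcal C(h)$. The first involves $H_b$ and the second $H_{b'}$, and these agree by (A.4).

Put $V(h)=\sum_{b,b'\in\mathcal C(h)}\int\phi\,d\pi_{bb'}$. Adding the two sums gives
$$
\frac1h\sum_{b,b'\in\mathcal C(h)}\int|\phi'|(4\rho+R_b)\,d\pi_{bb'}+f_a(x_0)B_a\le(2n+C\omega(h))V(h).
$$
We have $V(h)\asymp|S_h^a(x_0)|$. The upper bound follows from Lemma B.3. The lower bound holds because $\rho(x,T_ax)\le h$ on $S^a_{h/C}(x_0)$.

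On an interval where $\mathcal C(h)$ is constant, the terms containing $4\rho$ add up to $4hV'(h)$. There,
$$
h\frac d{dh}\log\big(h^{-n/2}V(h)\big)\le-\frac1CE(x_0,h)+C\omega(h).
$$
Integrate over each of the at most $K$ such intervals, and use $h^{-n/2}V\asymp\Theta$ at their ends. ∎

### B.4. The shape of the sections

We again omit the label $a$. For a unit vector $\theta$, put $w_\theta(x_0,h)=h^{-1/2}\operatorname{width}_\theta S_h(x_0)$.

**Lemma B.5.** *For $0<h<h'\le1$,*
$$
\left|\log\frac{w_\theta(x_0,h)}{w_\theta(x_0,h')}\right|\le C+\left|\log\frac{\Theta(h)}{\Theta(h')}\right|+C\int_h^{h'}\big(\sqrt E+E\big)(x_0,t)\frac{dt}t .
$$

*Proof.* Let $I(h)=h^{-n/2-1}\int_\Omega(\theta\cdot X)^2\phi\,dx$. The cutoff equals one on $S_{h/C}(x_0)$ and vanishes outside $S_{2h}(x_0)$. These sets are convex and contain $x_0$, so $I\asymp\Theta w_\theta^2$. The divergence theorem for $(\theta\cdot X)^2\phi X$ gives
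$$
2h^{n/2+2}I'(h)=\frac1h\int_\Omega(\theta\cdot X)^2\phi'\,(X\cdot HX-\rho)\,dx-\int_{\partial\Omega}(\theta\cdot X)^2\phi\,X\cdot\mathbf n .
$$
Where $\rho\le2h$, we have $(\theta\cdot X)^2\lesssim hw_\theta^2$ and
$$
|X\cdot HX-\rho|\le|H^{1/2}X|\sqrt R\le\sqrt{(2\rho+R)R}\le2\sqrt{hR}+R .
$$
The Cauchy–Schwarz inequality yields $|hI'|\lesssim I(\sqrt E+E)$. Integrating $I'/I$ proves the lemma. ∎

We draw two consequences. First, $\Theta\lesssim1$, while $\Theta(1)\asymp w_\theta(x_0,1)\asymp1$. Lemma B.4 therefore gives
$$
\int_h^1E\,\frac{dt}t+|\log\Theta(h)|\le C+C\int_h^1\omega\,\frac{dt}t=o(\log(1/h)),
$$
uniformly in $x_0$. By Lemma B.5 and Cauchy–Schwarz, for every $\epsilon>0$,
$$
C_\epsilon^{-1}h^\epsilon\le w_\theta(x_0,h)\le C_\epsilon h^{-\epsilon}\qquad(0<h\le1). \tag{B.6}
$$
Here $C_\epsilon$ also depends on the modulus of continuity of the densities.

Second, suppose that $S_{h'}(x_0)\subset\Omega$. Then $\Theta\asymp1$ on $(0,h']$, so for $h<h'\le1$,
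$$
\int_h^{h'}E\,\frac{dt}t\le C+C\omega(h')\log\frac{h'}h, \tag{B.7}
$$
$$
\left|\log\frac{w_\theta(x_0,h)}{w_\theta(x_0,h')}\right|\le C+C\int_h^{h'}(\sqrt E+E)\frac{dt}t . \tag{B.8}
$$

## Appendix C. Proof of Theorem 2.2

Fix a label and omit its index. By the symmetry between source and target, it suffices to bound $\int_\Omega\|H\|^p$.

### C.1. Cubes and normalization

By Lemma B.1, $\varrho(x,x')=(x-x')\cdot(Tx-Tx')$ is a continuous quasi-metric on $\overline\Omega$ comparable to $d$. Lebesgue measure is doubling for it. Christ's theorem [17, Theorem 11] then gives a constant $\delta\in(0,1)$ and nested partitions of $\overline\Omega$, up to null sets, into *cubes*. A cube $Q$ of generation $k$ has a center $x_Q$ and a height $h_Q=C\delta^k$ such that
$$
\varrho<h_Q\ \text{ on }Q\times Q,\qquad S_{h_Q/C}(x_Q)\subset Q\subset S_Q:=S_{h_Q}(x_Q).
$$
We regard cubes of different generations as distinct.

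Let $h_0\le1$ be a height to be chosen later. Call $Q$ *interior* if $h_Q\le h_0$ and $S_{h_Q}(x)\subset\Omega$ for all $x\in Q$. Subcubes of an interior cube are interior. Define
$$
\alpha(Q)=-2\log\min_\theta w_\theta(x_Q,h_Q).
$$
Lemma B.1(1) and doubling give $w_\theta(x,h_Q)\asymp w_\theta(x_Q,h_Q)$ for $x\in Q$. They also show that $\alpha$ changes by at most $C$ from a cube to a child.

For an interior cube, John's lemma gives a symmetric positive matrix $L$ with $LB_1\subset S_Q-S_Q\subset CLB_1$, where $B_1$ is the unit ball. We use the normalized variables
$$
\tilde x=L^{-1}(x-x_Q),\qquad\tilde y=L(Tx-Tx_Q)/h_Q,\qquad\tilde H=LHL/h_Q .
$$
Then $e^{\alpha(Q)}\asymp h_Q\|L^{-1}\|^2$. By Lemma B.1(3), $\det\tilde H\asymp1$.

For $x,x',x''\in S_Q$,
$$
(x'-x'')\cdot(Tx-Tx_Q)=d(x_Q,x')-d(x,x')-d(x_Q,x'')+d(x,x''),
$$
and the right side is $O(h_Q)$. Thus $|\tilde y|\le C$ on $S_Q$. The divergence theorem on the normalized section gives
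$$
\int_Q\|\tilde H\|\,dx\le C|Q|. \tag{C.1}
$$
By Chebyshev's inequality and the determinant bound, $\tilde H$ and $\tilde H^{-1}$ are bounded by $C$ on at least three quarters of $Q$. Therefore
$$
\big|\log\|H\|-\alpha(Q)\big|\le C\quad\text{on at least three quarters of }Q. \tag{C.2}
$$

For a large constant $C_0$, let $\mathcal S(Q)$ be the family of maximal subcubes $Q'\subset Q$ with $\alpha(Q')>\alpha(Q)+C_0$. These satisfy $\alpha(Q')\le\alpha(Q)+C_1$, where $C_1=C_0+C$. Write $\mathcal S^m(Q)$ for the family obtained by repeating this operation $m$ times. The measure of a family means the measure of its union. Call $Q$ *$\eta$-flat* if $|\mathcal S(Q)|\le\eta|Q|$.

### C.2. A dichotomy

**Lemma C.1.** *The constant $C_0$ can be chosen so that, for every $\eta\in(0,1/4)$, there are $j\in\mathbb N$ and $q>0$, independent of $h_0$, with the following properties. For an interior cube $Q$, call $x\in Q$ $\eta$-quiet for $Q$ if*
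$$
\int_{\delta^jh_Q}^{h_Q}E(x,t)\frac{dt}t\le q .
$$

1. *Either $Q$ is $\eta$-flat, or the cubes $j$ generations below $Q$ that contain an $\eta$-quiet point have total measure at most $\eta|Q|$.*
2. *The cubes of $\mathcal S(Q)$ that contain an $\eta$-quiet point have total measure at most $\eta|Q|$.*

*Proof.* Let $r=\eta/C'$, where $C'$ is a large constant. Choose $j$ with $\delta^{j/2}\le r$, and then choose $q\le1/j$ small. No constant $C$ in this proof depends on $\eta$.

If $x$ is quiet, (B.8) and Cauchy–Schwarz give
$$
w_\theta(x,t)\asymp w_\theta(x,h_Q)\qquad(\delta^jh_Q\le t\le h_Q). \tag{C.3}
$$
In particular, the cube containing $x$ that lies $j$ generations below $Q$ has normalized diameter at most $Cr$. If all quiet points lie within normalized distance $r$ of one hyperplane, these cubes have total measure at most $Cr|Q|\le\eta|Q|$.

Otherwise, choose quiet points $x_0,\dots,x_n$, each at normalized distance more than $r$ from the affine span of its predecessors. Let $R^{(i)}$ be the function $R$ with center $x_i$. If $x\in Q$ and $\varrho(x_i,x)\ge2\delta^jh_Q$, then
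$$
\int_{\delta^jh_Q}^{h_Q}\left|\phi'\!\left(\frac{\varrho(x_i,x)}t\right)\right|\frac{dt}{t^2}=\frac1{\varrho(x_i,x)}\ge\frac1{h_Q}.
$$
By quietness and Fubini's theorem, the integral of $R^{(i)}/h_Q$ over these $x$ is at most $Cq|Q|$. By Lemma B.1(3), the other points of $Q$ have measure at most $C\delta^{jn/2}|Q|\le Cr|Q|$.

Using also (C.1), we obtain a set $F\subset Q$ with $|Q\setminus F|\le Cr|Q|$ on which $\|\tilde H\|\le1/r$ and
$$
\big|\tilde H^{1/2}(\tilde x-\tilde x_i)-\tilde H^{-1/2}(\tilde y-\tilde y_i)\big|^2=\frac{R^{(i)}}{h_Q}\le\frac qr\qquad(0\le i\le n).
$$
Multiply these vectors by $\tilde H^{1/2}$ and subtract the one with $i=0$. For $x\in F$, this gives
$$
\big|\tilde H(x)(\tilde x_i-\tilde x_0)-(\tilde y_i-\tilde y_0)\big|\le2\sqrt q/r .
$$
The matrix with columns $\tilde x_i-\tilde x_0$ has bounded entries and determinant at least $r^n$ in absolute value. Hence the oscillation of $\tilde H$ on $F$ is at most $C\sqrt q\,r^{-n-1}$, which is at most one for small $q$.

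By (C.1), some point of $F$ has $\|\tilde H\|\le C$. Thus $\log\|H\|\le\alpha(Q)+C$ throughout $F$. If $C_0$ is large, (C.2) shows that three quarters of each cube in $\mathcal S(Q)$ lie outside $F$. Then $|\mathcal S(Q)|\le Cr|Q|\le\eta|Q|$, which proves part 1.

Part 2 is immediate if $Q$ is $\eta$-flat. Otherwise, (C.3) shows that, for large $C_0$, a cube of $\mathcal S(Q)$ containing a quiet point lies more than $j$ generations below $Q$. It is therefore contained in one of the cubes counted in part 1. ∎

### C.3. Counting scales

We need two observations.

*Few scales are not quiet.* Let $Q$ be interior, and suppose that $\omega(h_0)(J+j)\le1$. Consider the cubes containing a point $x$ in generations $0,\dots,J$ below $Q$. Their intervals of integration in Lemma C.1 overlap at most $j$ times almost everywhere. By (B.7), $x$ fails to be $\eta$-quiet for at most
$$
M(\eta)=\lceil Cj/q\rceil \tag{C.4}
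$$
of these cubes. This bound does not depend on $J$.

*Marked chains have small measure.* Suppose that each cube has a family of disjoint successors, some of them marked, and that the marked ones occupy at most a fraction $\eta$ of it. Consider chains of $m$ successive steps from $Q$ with at most $M\le m$ unmarked steps. Summing over the patterns of marks shows that their last cubes have total measure at most
$$
2^m\eta^{m-M}|Q|. \tag{C.5}
$$

**Lemma C.2.** *For every $\zeta\in(0,1)$, there are $m$ and $h_0$ such that $|\mathcal S^{m+1}(Q)|\le\zeta^{m+1}|Q|$ for all interior cubes $Q$.*

*Proof.* Choose the parameters in the following order.

- Put $\eta=\zeta/4$, and choose $m\ge M(\eta)$ with $2^m\eta^{m-M(\eta)}\le\zeta^{m+1}/3$.
- Put $\eta'=\zeta^{m+1}/5$, and choose $N\ge M(\eta')$ with $2^N(\eta')^{N-M(\eta')}\le\eta'$.
- Let $j,j'$ correspond to $\eta,\eta'$ in Lemma C.1, and put $J=Nj'$.
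- Choose $h_0$ with $\omega(h_0)(J+j+j')\le1$.

A point $x$ covered by $\mathcal S^{m+1}(Q)$ lies in a chain $Q=Q_0\supset\dots\supset Q_{m+1}$ with $Q_{i+1}\in\mathcal S(Q_i)$. There are three cases.

*Case 1: $Q_m$ is at most $J$ generations below $Q$.* Mark a cube of $\mathcal S(Q_i)$ if it contains an $\eta$-quiet point for $Q_i$. By Lemma C.1(2), (C.4) and (C.5), these points $x$ have measure at most $\zeta^{m+1}|Q|/3$.

*Case 2: none of the cubes containing $x$ in generations $0,j',\dots,(N-1)j'$ below $Q$ is $\eta'$-flat.* Take as successors of a cube its subcubes $j'$ generations down. If the cube is not $\eta'$-flat, mark those that contain an $\eta'$-quiet point for it. By Lemma C.1(1), (C.4) and (C.5), these points $x$ have measure at most $\eta'|Q|$.

*Case 3: neither case holds.* The maximal $\eta'$-flat subcube $P$ of $Q$ containing $x$ is then an ancestor of $Q_m$. By the stopping rule, every cube between $Q$ and $Q_m$ has $\alpha\le\alpha(Q_m)$. Hence $\alpha(Q_{m+1})>\alpha(P)+C_0$, and $x$ is covered by $\mathcal S(P)$. The maximal flat cubes are disjoint, so these points have measure at most $\eta'|Q|$.

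The three bounds add up to less than $\zeta^{m+1}|Q|$. ∎

### C.4. Conclusion of the proof

Take $\zeta=\frac12e^{-pC_1}$, and let $Q$ be interior. Iterating Lemma C.2 gives $|\mathcal S^k(Q)|\le C_p\zeta^k|Q|$ for all $k$.

If $x\in Q$ is not covered by $\mathcal S^k(Q)$, every subcube containing $x$ has $\alpha\le\alpha(Q)+kC_1$. The diameters of the cubes tend to zero. By (C.2) and martingale differentiation, almost every such $x$ satisfies $\log\|H(x)\|\le\alpha(Q)+kC_1+C$. Summing over $k$ gives
$$
\int_Q\|H\|^p\,dx\le C_p\,e^{p\alpha(Q)}|Q|. \tag{C.6}
$$

It remains to sum up to the boundary, as in [19]. The maximal interior cubes partition $\Omega$ up to a null set. By Lemma B.1(4), a cube containing $x$ is interior whenever
$$
h_Q\le\min\{h_0,\ C^{-1}\operatorname{dist}(x,\partial\Omega)^{1/\gamma}\}.
$$
A maximal interior cube thus satisfies $h_Q\ge C_p^{-1}\operatorname{dist}(x,\partial\Omega)^{1/\gamma}$ for all $x\in Q$. By (B.6), $e^{\alpha(Q)}\le C_\epsilon h_Q^{-2\epsilon}$. Taking $\epsilon=\gamma/(4p)$ and summing (C.6), we obtain
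$$
\int_\Omega\|H\|^p\,dx\le C_p\int_\Omega\operatorname{dist}(x,\partial\Omega)^{-1/2}\,dx<\infty .
$$
No constant has depended on $c$ or $\lambda$. Morrey's embedding gives the Hölder assertion. ∎

## Appendix D. Proof of Corollary 2.1

We adapt the duality gap argument used for strongly convex potentials in [20]. Constants may now depend on $c$, $\lambda$ and the densities. Fix a small $s>0$. The upper bound in (B.6) and Theorem 2.2 give
$$
C_s^{-1}|x-x'|^{2+s}\le d_a(x,x')\le C_s|x-x'|^{2-s}, \tag{D.1}
$$
and likewise for $d_a^*$.

Let $\Gamma(x,a,y,b)=u_a(x)+v_b(y)+\kappa(a,b)-x\cdot y$. By (A.1),
$$
\Gamma(x,a,y,b)\ge\max\{d_a^*(T_ax,y),\,d_b^*(T_bx,y)\}. \tag{D.2}
$$
The cost and $2\lambda\Gamma$ differ by a function of $(x,a)$ and a function of $(y,b)$. Hence $\pi'$ minimizes $\int\Gamma$ among the couplings of $\mu'$ and $\nu'$.

Glue optimal couplings of $(\mu',\mu)$, $(\mu,\nu)$ and $(\nu,\nu')$, with successive variables $(x',a')$, $(x,a)$, $(y,b)$ and $(y',b')$. By (A.1), (2.1) and the triangle inequality for $\kappa$,
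$$
\Gamma(x',a',y',b')\le d_a(x,x')+d_b^*(y,y')-(x'-x)\cdot(y'-y)+2\kappa(a,a')+2\kappa(b,b').
$$
Put $W=W_c(\mu,\mu')+W_c(\nu,\nu')$, which is bounded by a constant. Integrating and using (D.1) and Jensen's inequality gives $\int\Gamma\,d\pi'\le C_sW^{2-s}$. By (D.1), (D.2) and Jensen's inequality again, the integral in the corollary is at most $C_sW^{2(2-s)/(2+s)}$. Choose $s$ so that this exponent is at least $2-\epsilon$. ∎

## References

[1] M. Xia and Q. Shen, *A generalized Wasserstein-2 distance approach for efficient reconstruction of random field models using stochastic neural networks*, arXiv:2507.05143.

[2] M. Xia and Q. Shen, *A local squared Wasserstein-2 method for efficient reconstruction of models with uncertainty*, arXiv:2406.06825.

[3] Y. Brenier, *Polar factorization and monotone rearrangement of vector-valued functions*, Comm. Pure Appl. Math., 44 (1991).

[4] L. A. Caffarelli, *Boundary regularity of maps with convex potentials*, Comm. Pure Appl. Math., 45 (1992).

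[5] Y. Jhaveri and O. Savin, *On the regularity of optimal transports between degenerate densities*, Arch. Ration. Mech. Anal., 245 (2022).

[6] L. A. Caffarelli, *Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation*, Ann. of Math., 131 (1990).

[7] O. Savin and H. Yu, *Regularity of optimal transport between planar convex domains*, Duke Math. J., 169 (2020).

[8] S. Chen, J. Liu and X.-J. Wang, *Global regularity for the Monge–Ampère equation with natural boundary condition*, Ann. of Math., 194 (2021).

[9] T. C. Collins and F. Tong, *Boundary regularity of optimal transport maps on convex domains*, arXiv:2507.05395.

[10] *Sharp global Hessian estimates in optimal transport*, arXiv:2612.31195.

[11] X.-J. Wang, *Some counterexamples to the regularity of Monge–Ampère equations*, Proc. Amer. Math. Soc., 123 (1995).

[12] X. Bacon, *Multi-species optimal transportation*, J. Optim. Theory Appl., 184 (2020).

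[13] K. Craig, N. García Trillos and Đ. Nikolić, *Vector valued optimal transport: from dynamic to static formulations*, arXiv:2505.03670.

[14] M. A. Ahmadpoor and A. Moameni, *Stratified Monge–Kantorovich optimal transport problems*, arXiv:2404.13616.

[15] O. Savin and H. Yu, *On the multiple membranes problem*, arXiv:1801.05523.

[16] G. De Philippis and A. Figalli, *$W^{2,1}$ regularity for solutions of the Monge–Ampère equation*, Invent. Math., 192 (2013).

[17] M. Christ, *A $T(b)$ theorem with remarks on analytic capacity and the Cauchy integral*, Colloq. Math., 60/61 (1990).

[18] J. Cheeger and A. Naber, *Quantitative stratification and the regularity of harmonic maps and minimal currents*, Comm. Pure Appl. Math., 66 (2013).

[19] O. Savin, *Global $W^{2,p}$ estimates for the Monge–Ampère equation*, Proc. Amer. Math. Soc., 141 (2013).

[20] T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman, *Plugin estimation of smooth optimal transport maps*, Ann. Statist., 52 (2024).

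[21] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.
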